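# Optimal aggregation with a prescribed number of non-zero coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaïffas and Lecué showed that a convex combination of two elements of a dictionary can mimic its best element at the optimal rate. We construct, for every budget $s$, a single aggregate with at most $s$ non-zero coefficients that mimics the best convex combination of $k$ elements, simultaneously for all $k$. Its residue is explicit in $k$, $s$, the dictionary size $M$, the sample size and the confidence level. Once $M$ exceeds a fixed power of $2s$, this residue is minimax among $s$-sparse aggregates for every $k$, up to absolute constants. The upper bound rests on a packing of the possible supports, and the lower bound on dictionaries built from expander codes. For $s=2$, the aggregate is optimal both against the best element and against the best segment of the dictionary. We also determine the logarithmic factor in the subgaussian case of the original theorem.

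## 1 Introduction

### 1.1 Motivations

Let $F=\{f_1,\dots,f_M\}$ be a dictionary. Building on Lecué and Mendelson (2009), Gaïffas and Lecué (2009, Theorem 1) constructed aggregates with two non-zero coefficients such that, for bounded data and with probability at least $1-2e^{-x}$,
$$R(\tilde f)\le \min_{f\in F}R(f)+c\,\frac{(1+x)\log M}{n}.$$
Under a subgaussian assumption their residue has an extra factor $\log n$. A single coefficient does not allow such a rate (Juditsky, Rigollet and Tsybakov, 2008).

For bounded data, the best possible residue is $(\log M+x)/n$. It is attained with two coefficients by the star algorithm of Audibert (2007); see also Liang, Rakhlin and Sridharan (2015) and Kanade, Rebeschini and Vaškevičius (2022). It is also attained by $Q$-aggregation (Lecué and Rigollet, 2014). Høgsgaard, Rebeschini and Wegel (2026) give a recent comparison of these procedures. Mendelson (2017) treats unbounded dictionaries under a norm equivalence, which is not assumed here.

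A more demanding oracle is the best convex combination of $k$ elements. Without any constraint on the aggregate, the optimal residue is $k\log(eM/k)/n$, until it reaches the rate of convex aggregation (Lounici, 2007; Rakhlin, Sridharan and Tsybakov, 2017, Theorem 4). The latter authors aggregate the least squares estimators of all supports. If the star algorithm is used for that step, the result has at most $2k$ coefficients. Sparse approximation gives smaller aggregates, at an additive cost of order $1/s$ (Pisier, 1981; Shalev-Shwartz, Srebro and Zhang, 2010).

These results do not say what can be guaranteed when the number $s$ of coefficients is fixed in advance and $k$ is unknown. We answer this question with constants that depend on no parameter of the problem.

- Theorem 1 is an oracle inequality for one $s$-sparse aggregate, over all $k$ at once. Its case $s=2$, $k=1$ implies both bounds of Gaïffas and Lecué.
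- Theorem 2 shows that its residue cannot be improved, even by a procedure that knows $k$.
- Corollary 1 gives the number of coefficients needed for the optimal rate at a finite sample size.

### 1.2 The model

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The risk of $f$ is $R(f)=\mathbb E(Y-f(X))^2$, taken conditionally on the data when $f$ is random. We write $f_0(X)=\mathbb E(Y|X)$, $\varepsilon=Y-f_0(X)$ and
$$U=\max_{f\in F}|Y-f(X)|,$$
and we suppose that $\mathbb EU^2<\infty$. The two settings of Gaïffas and Lecué are
$$\max\Big(\|Y\|_\infty,\max_{f\in F}\|f\|_\infty\Big)\le b,\tag{B}$$
$$\max\Big(\|\varepsilon\|_{\psi_2},\big\|\max_{f\in F}|f(X)-f_0(X)|\big\|_{\psi_2}\Big)\le b,\tag{SG}$$
where $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$.

For a probability vector $\theta$, put $f_\theta=\sum_\alpha\theta_\alpha f_\alpha$. Let $\mathcal C(S)$ be the set of $f_\theta$ with $\theta$ supported in $S$, and let $\mathcal C_k=\bigcup_{|S|\le k}\mathcal C(S)$. An aggregate is *$s$-sparse* if it takes its values in $\mathcal C_s$. The population and empirical $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants.

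## 2 Aggregation with $s$ coefficients

### 2.1 The aggregation problem

**Question.** What is the smallest residue with which an $s$-sparse aggregate can mimic the best element of $\mathcal C_k$? Can one aggregate attain it for all $k$?

Fix $1\le s\le M$ and $x\ge1$. For $k\le M$, let
$$\phi_k=\frac{k\log(eM/k)+x}{n}.$$
For $k\le s$, let
$$\omega_k=\frac{(2k-s)_+}{s-k},\qquad \zeta_k=\frac{(2k-s)_+\log(eM/s)+x}{n},$$
with $\omega_s=+\infty$, and
$$\psi_k=\phi_k+\min\Big\{\Big(\frac{\omega_k}{s}\Big)^{1/3}\zeta_k^{2/3},\ \Big(\frac{\zeta_k}{s}\Big)^{1/2}\Big\}.$$
The sequences $\phi_k$ and $\psi_k$ are nondecreasing. Moreover $\zeta_k\le\phi_k$, and $\phi_l\le2\phi_k$ when $l\le2k$. The answer to the question is, for every $k\le M$,
$$\Psi_k=\min_{1\le l\le k\wedge s}\Big\{\psi_l+\frac1l-\frac1k\Big\}.$$

**Definition 1 (Aggregation procedure).** Let $K_1,K_2$ be the absolute constants chosen in Section 3.1.

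**(0. Initialization)** Choose $\tau>0$, and set
$$R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2\mathbf 1\{U_i\le\tau\},\qquad U_i=\max_{f\in F}|Y_i-f(X_i)|.$$

**(1. Preselection)** Let $(\hat S,\hat g)$ minimize $R_n(g)+K_1\tau^2\psi_{|S|}$ over $1\le|S|\le s$ and $g\in\mathcal C(S)$.

**(2. Aggregation)** Let $(\hat T,\tilde f)$ minimize $R_n(f)+K_2\tau^2\phi_{|T|}$ over $T\supset\hat S$ with $|T|\le s$ and $f\in\mathcal C(T)$. Return $\tilde f$.

The idea of minimizing a second time around a first minimizer is due to Audibert (2007).

**Theorem 1.** *The aggregate $\tilde f$ is $s$-sparse and, with probability at least $1-e^{-x}$,*
$$R(\tilde f)\le\min_{1\le k\le M}\Big\{\min_{f\in\mathcal C_k}R(f)+C\tau^2\Psi_k\Big\}+\mathbb E\,U^2\mathbf 1\{U>\tau\}.$$
*In particular, the residue with respect to $\mathcal C_k$ is at most*

- *$Cb^2\Psi_k$ under (B), if $\tau=2b$;*
- *$Cb^2\Psi_k\log(e+1/\phi_1)$ under (SG), if $\tau^2=8b^2\log(e+1/\phi_1)$.*

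**Remark 1.** The price of sparsity involves $\zeta_k$, which counts only the $2k-s$ missing coefficients. A union bound over all supports would give $\phi_k$ in its place. This can lose a factor $(k/(2k-s))^{2/3}$.

### 2.2 Optimality of the residue

Let $\mathcal R(k,s)$ be the infimum of the numbers $r$ for which some $s$-sparse procedure, possibly randomized, satisfies
$$\mathbb P\Big(R(\hat f)>\min_{f\in\mathcal C_k}R(f)+r\Big)\le e^{-x}$$
for all dictionaries of size $M$ and all laws that obey (B) with $b=1$. The procedure may depend on $k$ and $x$. Theorem 1 gives $\mathcal R(k,s)\le C\Psi_k$.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that the following holds for $x\ge2$.*

1. *Let $k\le s$, $k\phi_k\le1$ and $M\ge2k$. If $d=2k-s\ge512$, assume also that $M\ge k(2k/d)^{C_0}$. Then $\mathcal R(k,s)\ge c\psi_k$.*
2. *If $\phi_1\le1$ and $M\ge(2s)^{C_0+1}$, then $\mathcal R(k,s)\asymp\Psi_k$ for every $1\le k\le M$.*

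Adaptation to $k$ therefore costs only a constant factor. Since the constants are absolute, we can also count how many coefficients may be dropped at a given sample size.

**Corollary 1.** *Let $x=2$, $k\phi_k\le1$ and $M\ge(4k)^{C_0+1}$. For all integers $0\le d\le k/2$,*
$$\mathcal R(k,2k-d)\asymp\frac{k\log(eM/k)}n\Big(1+\frac d{d_*}\Big),\qquad d_*=\Big(\frac{k^5\log(eM/k)}{n}\Big)^{1/3}.$$

*Proof.* The case $d=0$ is immediate. Let $d\ge1$ and $L=\log(eM/k)/n$. The two terms of the minimum in $\psi_k$ are of order $d(L/k)^{2/3}$ and $(dL/k)^{1/2}$. The first is the smaller, because $k^2L\le1$. Apply Theorem 1 and part 1 of Theorem 2. ∎

So about $d_*$ of the $2k$ coefficients can be saved at the cost of a constant factor, and no more.

**Remark 2.** If $s\le(2-\eta)k$, the condition in part 1 only asks that $M/k$ exceed a constant depending on $\eta$. We have not determined the minimax rate for dictionaries that violate this condition, and our value of $C_0$ is large. The lower bounds concern convex weights. Computing $\tilde f$ by exhaustive search takes a time exponential in $s$.

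### 2.3 The case of two coefficients

Take $s=2$ and $\phi_1\le1$, and let $\operatorname{seg}(F)=\mathcal C_2$. Under (B), Theorem 1 gives, with probability at least $1-e^{-x}$,
$$R(\tilde f)\le\min\Big\{\min_{F}R+Cb^2\frac{\log M+x}n,\ \ \min_{\operatorname{seg}(F)}R+Cb^2\sqrt{\frac{\log M+x}n}\Big\}.$$
By Theorem 2, both residues are optimal when $M\ge4$, $x\geq2$ and $2\phi_2\le1$.

The star algorithm satisfies only the first bound. Indeed, take $Y=0$ and $F=\{u/2,u',-u'\}$, where $u,u'$ are independent signs. The star is centered at $u/2$, so all its elements have risk at least $1/5$, whereas $\min_{\operatorname{seg}(F)}R=0$.

Under (SG), the residue $(1+x)\log M\log n/n$ of Gaïffas and Lecué becomes
$$\frac{\log M+x}n\,\log\Big(e+\frac n{\log M+x}\Big).$$
An elementary argument shows that the remaining logarithm is needed, whatever the number of coefficients.

**Proposition 1.** *Let $M\ge2$, $x\ge2$ and $\phi_1\le1$. For every estimator $\hat f$, there are a dictionary and a law satisfying (SG), with $\varepsilon=0$, such that with probability larger than $e^{-x}$,*
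$$R(\hat f)\ge\min_{F}R+cb^2\phi_1\log(e+1/\phi_1).$$

## 3 Proofs of the main results

### 3.1 Proof of Theorem 1

**Reductions.** Multiply $Y$ and every $f_\alpha(X)$ by $\tau^{-1}\mathbf 1\{U\le\tau\}$. This gives a regression problem with design $(X,\mathbf 1\{U\le\tau\})$. On convex combinations, its risk $R'$ satisfies
$$\tau^2R'\le R\le\tau^2R'+\mathbb EU^2\mathbf 1\{U>\tau\}.$$
So it is enough to treat the case $U\le1=\tau$.

The last term vanishes under (B). Under (SG), the variable $V=U^2/(4b^2)$ satisfies $\mathbb Ee^V\le2$. Since $V\le e^{V/2}$, we get $\mathbb EV\mathbf 1\{V>z\}\le2e^{-z/2}$. The last term is then at most $8b^2\phi_1\le8b^2\Psi_k$. This gives the two particular cases.

Fix $k\le s$ and a deterministic $h^*\in\mathcal C_k$. We prove that, with probability at least $1-e^{-x}$,
$$R(\tilde f)\le R(h^*)+C\psi_k.\tag{1}$$
This suffices. We apply (1) to the pair $(k,h^*)$ that minimizes its right side, and Lemma 3 gives $\min_{\mathcal C_l}R\le\min_{\mathcal C_{k'}}R+4(1/l-1/k')$ whenever $l\le k'$.

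**A packing of the supports.** For each $S$, fix a minimizer $h_S$ of $R$ on $\mathcal C(S)$. Let $s/2<l\le s$ and $d=2l-s$. List the sets of size $l$ by increasing value of $R(h_S)$. Keep a set if it shares fewer than $d$ elements with each set kept before it. Call $\mathcal N_l$ the resulting deterministic family. By construction,
$$\text{for each }|S|=l\text{ there is }S'\in\mathcal N_l\text{ with }|S\cup S'|\le s\text{ and }R(h_{S'})\le R(h_S).\tag{2}$$
A set of size $d$ lies in at most one member of $\mathcal N_l$. The usual count for packings gives
$$|\mathcal N_l|\le\binom Md\Big/\binom ld\le(eM/l)^d\le(2eM/s)^d.$$

**The good event.** Write $Z(f,h)=(R-R_n)(f)-(R-R_n)(h)$. The difference between the losses of $h_S$ and $h^*$ is bounded by $1$, and its second moment is at most $4\|h_S-h^*\|^2$. Apply Bernstein's inequality to each $S\in\mathcal N_l$, with failure probability $e^{-x-d-1}/|\mathcal N_l|$. With probability at least $1-e^{-x}/2$,
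$$Z(h_S,h^*)\le C\big(\sqrt{\zeta_l}\,\|h_S-h^*\|+\zeta_l\big)\qquad\text{for all }s/2<l\le s,\ S\in\mathcal N_l.\tag{3}$$
We work on the intersection of this event with that of Lemma 4. We set $K_2=100C_1$, where $C_1$ is the constant of that lemma. Until $K_1$ is chosen, no constant depends on it.

**Consequences of the two minimizations.** Put
$$\kappa=\max(k,|\hat S|),\qquad \rho=K_1(\psi_\kappa-\psi_{|\hat S|}),\qquad\delta(f)=R_n(f)-R_n(\hat g),$$
$$\Gamma=-\delta(\tilde f),\qquad\Gamma'=\Gamma+2K_2\phi_\kappa,\qquad\Lambda=\Gamma+\delta(h^*)+\rho.$$
Then $0\le\rho\le K_1\psi_k$ and
$$R(\tilde f)-R(h^*)=\rho-\Lambda+Z(\tilde f,h^*).\tag{4}$$

Step 1 of the procedure gives $\delta\ge-\rho$ on $\mathcal C_\kappa$, and
$$\Lambda-\Gamma=\delta(h^*)+\rho\ge K_1(\psi_\kappa-\psi_k)\ge0.\tag{5}$$
In Step 2, $\tilde f$ minimizes $R_n$ over a convex set containing $\hat g$, and $(\hat S,\hat g)$ is a competitor. Hence
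$$\|\tilde f-\hat g\|_n^2\le\Gamma,\qquad C_1\phi_{|\hat T|}\le\Gamma/100+C_1\phi_\kappa.\tag{6}$$
Step 2 also gives $\delta\ge-\Gamma'$ on $\mathcal C(T)$ whenever $T\supset\hat S$ and $|T|\le s\wedge2\kappa$.

We shall use the identity
$$\delta\big((1-t)\hat g+th\big)=t\delta(h)-t(1-t)\|h-\hat g\|_n^2.\tag{7}$$
With $t=1/2$, it shows that
$$\|h-\hat g\|_n^2\le2\delta(h)+4\Gamma'\qquad\text{if }h\in\mathcal C(S),\ |S|\le\kappa,\ |S\cup\hat S|\le s.\tag{8}$$

We claim that
$$Z(\tilde f,h^*)\le\Lambda/2+C_2(\psi_\kappa+\rho)\tag{9}$$
for an absolute constant $C_2$. Granting this, choose $K_1=2C_2$. Then (4) and (5) give
$$R(\tilde f)-R(h^*)\le C_2\psi_k+(1+C_2)\rho\le C\psi_k,$$
which is (1).

**Proof of (9) when $\kappa\le s/2$.** Inequality (8) applies to $h^*$. With (5) and (6), it yields $\|\tilde f-h^*\|_n^2\le10\Lambda+C\phi_\kappa$. Lemma 4 and (6) then give $Z(\tilde f,h^*)\le0.11\Lambda+C\phi_\kappa$.

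**Proof of (9) when $\kappa>s/2$.** Extend $\hat S$ to a set of size $\kappa$ and apply (2). We obtain $h=h_{S'}$ with $S'\in\mathcal N_\kappa$, $|S'\cup\hat S|\le s$ and $R(h)\le R(\hat g)$. By Lemma 4,
$$\delta(h)\le Z(\hat g,h)\le\|h-\hat g\|_n^2/100+C\phi_\kappa.$$
Inserting this in (8) gives $\|h-\hat g\|_n^2\le5\Gamma+C\phi_\kappa$, and so $\|\tilde f-h\|_n^2\le12\Gamma+C\phi_\kappa$. By Lemma 4 and (6),
$$Z(\tilde f,h)\le0.13\,\Gamma+C\phi_\kappa.\tag{10}$$

It remains to bound $Z(h,h^*)$. We first estimate $\|h^*-\hat g\|_n$ in two ways.

First, use Lemma 3 to replace $(\hat g+h^*)/2$ by a random element of $\mathcal C_\kappa$. This raises the mean of $\delta$ by at most $2/\kappa$. Since $\delta\ge-\rho$ on $\mathcal C_\kappa$, identity (7) gives
$$\|h^*-\hat g\|_n^2\le2\delta(h^*)+4\rho+8/\kappa.$$

Second, suppose that $\kappa<s$, and put $v=\frac1{s-\kappa}-\frac1\kappa=\omega_\kappa/\kappa$. Use Lemma 3 to replace $h^*$ by a random $h'\in\mathcal C_{s-\kappa}$. The function $(1-t)\hat g+th'$ is allowed in Step 2. Averaging over $h'$, we get for $0<t\le1/2$
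$$-\Gamma'\le t\delta(h^*)-\tfrac t2\|h^*-\hat g\|_n^2+4t^2v.$$
The choice $t=\frac12\min(1,\sqrt{\Gamma'/v})$ gives
$$\|h^*-\hat g\|_n^2\le2\delta(h^*)+4\Gamma'+8\sqrt{v\Gamma'}.$$

Let $L=\Lambda+\phi_\kappa+\rho$. These two estimates, the bound on $\|h-\hat g\|_n$ and the second inequality of Lemma 4 give
$$\|h-h^*\|^2\le C\Big(L+\min\big\{\sqrt{\omega_\kappa L/s},\,1/s\big\}\Big).$$
We substitute this in (3). By Young's inequality, $C\sqrt{\zeta L}\le L/8+C'\zeta$ and
$$C\sqrt\zeta\,(\omega L/s)^{1/4}\le L/8+C'(\omega/s)^{1/3}\zeta^{2/3}.$$
Therefore $Z(h,h^*)\le L/4+C\psi_\kappa$. Adding (10) proves (9). ∎

### 3.2 Proof of Theorem 2

Fix $k\le s$ with $k\phi_k\le1$, and write $d=2k-s$, $m=s-k$ and $\omega=\omega_k$. Each element of our dictionaries has two orthogonal components. The second one carries a testing problem. The first one makes it costly for a sparse aggregate to average several hypotheses.

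**Definition 2.** A *system* consists of functions $a_\alpha,b_\alpha$ with values in $[-1,1]$ on a probability space, for at most $M$ indices $\alpha$, together with a set $\mathcal W$ of $N\ge2$ probability vectors, each uniform on $k$ indices. With
$$A\theta=\sqrt k\sum_\alpha\theta_\alpha a_\alpha,\qquad B\theta=\sqrt k\sum_\alpha\theta_\alpha b_\alpha,$$
we require that, for all distinct $w,w'\in\mathcal W$,
$$Aw=0,\qquad\|Bw\|=1,\qquad\langle Bw,Bw'\rangle\le1-1/50.$$
When $d\ge1$, the system is *$K$-rigid* if every probability vector $\theta$ with at most $s$ non-zero entries satisfies
$$1-\|B\theta\|^2\le K\big(\|A\theta\|^2+\|A\theta\|/\sqrt\omega\big).$$

**Lemma 1.** *Given a system, put $z=(\log N+x)/n$. Then $\mathcal R(k,s)\ge cz$. If the system is $K$-rigid, then also*
$$\mathcal R(k,s)\ge c_K\min\big\{(\omega/k)^{1/3}z^{2/3},(z/k)^{1/2}\big\},$$
*where $c_K>0$ depends only on $K$.*

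*Proof.* Since $N\le\binom Mk$, we have $z\le\phi_k$. Hence $\gamma=\sqrt{kz/10}\le1$. Let $\lambda\in[\gamma,1]$.

The design $X$ consists of a point of the probability space and an independent sign $\xi$. The dictionary is $f_\alpha=(\xi a_\alpha+\lambda b_\alpha)/2$, completed by repetitions if needed. Under $\mathbb P_w$, the output $Y$ lies in $\{-1,1\}$ and has conditional mean $g_w=\frac\gamma2\sum_\alpha w_\alpha b_\alpha$. Thus $|g_w|\le1/2$, and $n\|g_w\|^2=\eta$ with $\eta=(\log N+x)/40$.

Let $f_\theta$ be the output of an $s$-sparse procedure. Let $E_w$ be the event that $\langle B\theta,Bw\rangle>\langle B\theta,Bw'\rangle$ for all $w'\ne w$. These events are disjoint. We check that $\mathbb P_w(E_w^c)>e^{-x}$ for some $w$.

- Suppose that $x\le\log N$. The likelihood ratio of $\mathbb P_w$ with respect to the model with zero regression function has second moment $(1+\|g_w\|^2)^n\le e^\eta$. By the Cauchy–Schwarz inequality, $N^{-1}\sum_w\mathbb P_w(E_w)\le(e^\eta/N)^{1/2}\le2^{-19/40}<1-e^{-2}$.
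- Suppose that $x>\log N$, and take $w\ne w'$. The Kullback–Leibler divergence between $\mathbb P_w$ and $\mathbb P_{w'}$ is at most $\frac43n\|g_w-g_{w'}\|^2\le4x/15$. By the Bretagnolle–Huber inequality, one of $\mathbb P_w(E_w^c)$ and $\mathbb P_{w'}(E_{w'}^c)$ is at least $\frac14e^{-4x/15}>e^{-x}$.

Put $y=\|B\theta\|$ and $\beta=1/200$. On $E_w^c$, there is $w'\ne w$ with
$$\langle B\theta,Bw\rangle\le\langle B\theta,(Bw+Bw')/2\rangle\le(1-\beta)y.$$
We have $4k\|f_\theta-g_w\|^2=\|A\theta\|^2+\|\lambda B\theta-\gamma Bw\|^2$, and $f_w\in\mathcal C_k$. So on $E_w^c$, the excess risk $\mathcal E$ over $\mathcal C_k$ satisfies
$$4k\mathcal E\ge\|A\theta\|^2+\lambda^2(y^2-1)+2\lambda\gamma\big(1-(1-\beta)y\big).\tag{11}$$
For $\lambda=\gamma$, the right side is at least $\beta\gamma^2$. This proves the first claim.

For the second, set
$$\lambda=\min\big\{1,(2K)^{-1/2},(2\beta\omega\gamma/K^2)^{1/3}\big\}.$$
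The required bound is of order $\lambda\gamma/k$. If $\lambda<\gamma$, it follows from the first claim, so assume $\lambda\ge\gamma$.

If $y\ge1$, then $\lambda^2(y^2-1)\ge2\lambda\gamma(y-1)$, and (11) is at least $2\beta\lambda\gamma$. If $y<1$, rigidity shows that (11) is at least
$$\tfrac12\|A\theta\|^2-\frac{K\lambda^2}{\sqrt\omega}\|A\theta\|+2\beta\lambda\gamma\ \ge\ 2\beta\lambda\gamma-\frac{K^2\lambda^4}{2\omega}\ \ge\ \beta\lambda\gamma.\qquad∎$$

The main construction is the following lemma, proved in Appendix B.

**Lemma 2.** *Under the assumptions of part 1 of Theorem 2, if $d\ge1$, there is a $C$-rigid system with $\log N\ge c\,d\log(eM/k)$.*

*Proof of part 1.* Let $q=\lfloor M/k\rfloor\ge2$. A Hamming ball of radius $k/8$ in $[q]^k$ has at most $q^{k/8}2^{0.55k}\le q^{3k/4}$ points. So there are at least $q^{k/4}$ words at mutual distance larger than $k/8$.

Take the indices $(i,u)\in[k]\times[q]$, with $a_{i,u}=0$ and independent signs $b_{i,u}$. Associate with each word the uniform vector on its graph. This is a system, and Lemma 1 gives $\mathcal R(k,s)\ge c\phi_k$. If $d\le0$, then $\psi_k=\phi_k$. If $d\ge1$, Lemmas 1 and 2 supply the second term of $\psi_k$.

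*Proof of part 2.* Note that $\mathcal R(k,s)$ is nondecreasing in $k$. Let $l$ be the largest integer such that $l\le k\wedge s$ and $l\phi_l\le1$. By part 1, $\mathcal R(k,s)\ge c\psi_l$. It remains to bound $1/l-1/k$ when $l<k$.

If $l<k\wedge s$, then $1<(l+1)\phi_{l+1}\le4l\phi_l$, so $1/l\le4\psi_l$.

If $l=s<k$, take a dictionary of independent signs, and let $Y$ be the mean of $k$ of them. Every element of $\mathcal C_s$ has risk at least $1/s-1/k$, while $\min_{\mathcal C_k}R=0$. Hence $\mathcal R(k,s)\ge1/s-1/k$. ∎

### 3.3 Proof of Proposition 1

Let $X$ take each of the values $1,\dots,p$ with probability $\pi/p$, and the value $0$ otherwise. Let $F$ consist of the $2^p$ functions that vanish at $0$ and equal $\pm L$ elsewhere, where $L^2=(b^2/4)\log(1+1/\pi)$. Draw $f_0$ uniformly from $F$ and set $Y=f_0(X)$. Then (SG) holds.

Given the sample, the signs of $f_0$ at the unobserved points are independent and uniform. So, if at least $p/2$ of the points $1,\dots,p$ are unobserved, any estimator has risk at least $L^2\pi/4$ with conditional probability at least $1/2$.

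If $x\ge\lfloor\log_2M\rfloor$, take $p=1$ and $\pi=x/(4n)$. The point $1$ is unobserved with probability at least $e^{-x/2}>2e^{-x}$.

Otherwise, take $p=\lfloor\log_2M\rfloor$ and $\pi=p/(4n)$. By Markov's inequality, at least $p/2$ points are unobserved with probability at least $1/2>2e^{-x}$.

In both cases $\pi\asymp\phi_1$, and the claim holds for at least one $f_0$. ∎

## Appendix A. Tools from empirical process theory

### A.1 Results from the literature

We use the following standard facts. See Massart (2007) for the first, Ledoux and Talagrand (1991) for the second, and Tsybakov (2009) for the third.

- **Talagrand's inequality.** Let $\mathcal G$ be a separable class with $|g|\le4$ and $Pg^2\le\sigma^2$, and let $G=\sup_{g\in\mathcal G}|(P-P_n)g|$. With probability at least $1-e^{-y}$, we have $G\le C(\mathbb EG+\sigma\sqrt{y/n}+y/n)$.
- **Symmetrization and contraction.** Suppose that $\mathcal G$ is obtained by composing a class $\mathcal U$ with $4$-Lipschitz maps that vanish at $0$ and may depend on the observation. Then $\mathbb EG\le C\,\mathbb E\sup_{u\in\mathcal U}|n^{-1}\sum_i\epsilon_iu(X_i)|$, where the $\epsilon_i$ are independent signs.
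- **Bretagnolle–Huber inequality.** For every event $E$, $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.

### A.2 Two technical lemmas

In this section $U\le1$. The first lemma is Maurey's argument (Pisier, 1981), with the pivotal sampling of Deville and Tillé (1998) in place of independent draws.

**Lemma 3.** *Let $h\in\mathcal C_k$ and $1\le l\le k$. There is a random $h'\in\mathcal C_l$ such that, at almost every point, $h'$ has mean $h$ and variance at most $4(1/l-1/k)$.*

*Proof.* Suppose that $r>l$ weights are non-zero. Let $p,p'$ be the two smallest, carried by $f,f'$. Give the weight $p+p'$ to $f$ with probability $p/(p+p')$, and to $f'$ otherwise. This preserves the mean. Since $p+p'\le2/r$, it adds a variance $pp'(f-f')^2\le4/r^2$. Repeat until $l$ weights remain, and use $\sum_{r=l+1}^kr^{-2}\le1/l-1/k$. ∎

The second lemma is a standard localization bound. Let $\mathcal H_l=\{h^*\}\cup\{h_S:|S|=l\}$.

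**Lemma 4.** *There is an absolute constant $C_1$ such that, with probability at least $1-e^{-x}/2$, for all $l,l'\le M$, $h\in\mathcal H_l$ and $f\in\mathcal C_{l'}$,*
$$|Z(f,h)|\le\frac{\|f-h\|_n^2}{100}+C_1(\phi_l+\phi_{l'}),\qquad\|f-h\|^2\le2\|f-h\|_n^2+C_1(\phi_l+\phi_{l'}).$$

*Proof.* Fix $h\in\mathcal H_l$ and a set $T$ of size $l'$. Put $\phi=\phi_l+\phi_{l'}$ and $r=K\sqrt\phi$. Let $\mathcal U$ be the set of $u$ in the span of $\{f_\alpha-h:\alpha\in T\}$ such that $|u|\le2$ almost surely and $\|u\|\le r$. An expansion in an orthonormal basis shows that the Rademacher average of $\mathcal U$ is at most $r\sqrt{l'/n}$.

Take $y=x+3+2l\log(eM/l)+2l'\log(eM/l')$. By Section A.1, if the absolute constant $K$ is large enough, then with probability at least $1-2e^{-y}$, for all $u\in\mathcal U$,
$$\max\big\{|(P-P_n)u^2|,\ |(P-P_n)(h-Y)u|\big\}\le C(r\sqrt\phi+\phi)\le r^2/1000.$$
There are at most $2\binom Ml\binom M{l'}$ pairs $(h,T)$. So the total failure probability is at most $4e^{-x-3}\sum_{l,l'\geq1}e^{-l-l'}\le e^{-x}/2$.

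For $f\in\mathcal C(T)$, let $u=f-h$ and apply the display to $u\min(1,r/\|u\|)$. For $u$ itself, both deviations are then at most $\max(r^2,\|u\|^2)/1000$. This gives the second inequality. The first follows, since $Z(f,h)=(P-P_n)(u^2+2(h-Y)u)$. ∎

## Appendix B. Rigid systems

We prove Lemma 2. Recall that $d+m=k$ and $\omega=d/m$. We write $\operatorname{avg}$ for a uniform average, $|\cdot|$ for the Euclidean norm, and $t=1-\|B\theta\|^2$.

### B.1 Disjoint supports

This construction is rigid for every $d\ge1$. It has $N=q=\lfloor M/k\rfloor$, which is enough when $d<512$.

Let $r_{i,u}$, for $(i,u)\in[k]\times[q]$, be independent signs. Put
$$b_{i,u}=r_{i,u},\qquad a_{i,u}=\tfrac12\big(r_{i,u}-\operatorname{avg}_{i'}r_{i',u}\big).$$
Let $\mathcal W$ consist of the uniform vectors on the columns $[k]\times\{u\}$. This is a system.

Given $\theta$ with at most $s$ non-zero entries, put $P_i(u)=k\theta_{i,u}$. Then $\bar P=\operatorname{avg}_iP_i$ is a probability vector, and
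$$\|B\theta\|^2=\operatorname{avg}_i|P_i|^2,\qquad Q:=4\|A\theta\|^2=\operatorname{avg}_i|P_i-\bar P|^2.$$
Let $n_u$ be the number of non-zero entries in column $u$. Assume that $n_1$ is the largest, and put $\sigma=1-\bar P(1)$. Then $t\le1-\bar P(1)^2\le2\sigma$. By the Cauchy–Schwarz inequality,
$$Q\ge\sum_{u:\,n_u>0}\bar P(u)^2\,\frac{k-n_u}{n_u}.\tag{12}$$
For $u\ne1$ we have $n_u\le s/2=k-d/2$. A second use of the same inequality gives
$$\sigma^2\le2Q(s-n_1)/d.$$
There are three cases.

- If $m\ge k/2$, then $s\le4m$, so $\sigma^2\le8Q/\omega$.
- If $m<k/2$ and $\sigma>1/2$, then $s\le3d$, so $\sigma\le2\sigma^2\le12Q$.
- If $m<k/2$ and $\sigma\le1/2$, the term $u=1$ of (12) gives $k-n_1\le4kQ$. So $\sigma^2\le2Q(m+4kQ)/d\le2Q/\omega+16Q^2$.

In each case $t\le C(Q+\sqrt{Q/\omega})$, which is rigidity.

### B.2 Supports from an expander code

Now let $d\ge512$. We need $(M/k)^{cd}$ hypotheses, so their supports must overlap. We use an expander code (Tanner, 1981; Sipser and Spielman, 1996). Its symbols are distributed among $k$ blocks, in the manner of Alon, Bruck, Naor, Naor and Roth (1992).

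**The blocks.** Let $J=\lfloor d/512\rfloor$, and let $\Delta$ be the smallest even integer larger than $256\log(2ek/d)$. Put $V=[\Delta]\times[J]$. Note that $J\asymp d$ and $|V|\le Ck$.

We choose maps $\pi_\ell:[k]\to[J]$, for $\ell\in[\Delta]$, and say that block $i$ *sees* the vertices $v(i,\ell)=(\ell,\pi_\ell(i))$. Let $I_v$ be the set of blocks that see $v$. We require:

- **(a)** $k/(2J)\le|I_v|\le2k/J$ for every $v$;
- **(b)** any $\lceil d/2\rceil$ blocks together see at least a fraction $63/64$ of $V$.

To find such maps, compose a balanced map with independent uniform permutations of $[k]$. Then (a) holds. Put $j=\lceil d/2\rceil$. A given set of $j$ blocks misses a given set of at least $|V|/64$ vertices with probability at most $e^{-j\Delta/128}$. The number of such pairs of sets is at most $2^{\Delta J}(2ek/d)^j<e^{j\Delta/128}$. So (b) holds with positive probability.

**The code.** Marcus, Spielman and Srivastava (2015, Theorem 1.1) proved the following. For every $D\ge3$ and every even number of vertices, there is a union of $D$ perfect matchings whose adjacency matrix has second largest eigenvalue at most $2\sqrt{D-1}$.

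Take such a multigraph on $V$, with $D=1024$. Let $v^p$ be the neighbor of $v$ in the $p$-th matching. For $g\in\mathbb R^V$, write $\bar g=\operatorname{avg}_vg_v$ and $|g|_V^2=\operatorname{avg}_vg_v^2$. The eigenvalue bound gives
$$\operatorname{avg}_{v,p}\,g_vg_{v^p}\le\bar g^2+|g|_V^2/16.\tag{13}$$

Let $q$ be the largest power of two with $kq^{3D\Delta/4}\le M$. Since $\Delta\le C\log(2k/d)$, the assumption on $M$ gives $q\ge D$ if $C_0$ is large enough.

Let $\mathcal L\subset\mathbb F_q^D$ be a Reed–Solomon code of dimension $3D/4$. Its distinct words differ in more than $D/4$ places. Define
$$\mathcal T=\big\{(c_v)\in\mathcal L^V:\ c_v(p)=c_{v^p}(p)\text{ for all }v,p\big\}.$$
There are $|V|D/2$ linear constraints, so $\dim\mathcal T\ge|V|D/4$. By the maximality of $q$,
$$\log|\mathcal T|\ge\frac J6\log(M/k)\ge c\,d\log(eM/k).$$

Suppose that two words of $\mathcal T$ differ at a fraction $\varrho>0$ of the vertices. Each such vertex has at least a quarter of its edges going to other such vertices. Applied to their indicator, (13) gives $\varrho/4\le\varrho^2+\varrho/16$. Hence $\varrho\ge3/16$, and the two words differ at a fraction at least $3/64$ of the pairs $(v,p)$.

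**The system.** The indices are the pairs $(i,\alpha)$ with $i\in[k]$ and $\alpha=(\alpha_1,\dots,\alpha_\Delta)\in\mathcal L^\Delta$. There are at most $M$ of them. To $c\in\mathcal T$ we associate the uniform vector on the $k$ indices $(i,(c_{v(i,\ell)})_\ell)$. These vectors form $\mathcal W$.

The probability space carries a uniform pair $(\ell,p)\in[\Delta]\times[D]$ and signs $r_i$, $r_{i,u}$, $r'_{v,u}$, for $u\in\mathbb F_q$, all independent. Put $b_{i,\alpha}=r_{i,\alpha_\ell(p)}$ and $a_{i,\alpha}=(a^0+a^1+a^2)/C_3$, where
$$a^0=r_i-\operatorname{avg}_{i'}r_{i'},\qquad a^1=r_{i,\alpha_\ell(p)}-\operatorname{avg}_{i'\in I_{v(i,\ell)}}r_{i',\alpha_\ell(p)},$$
$$a^2=\sqrt{\frac k{|V|}}\ \sum_{\ell'=1}^\Delta\frac{r'_{v(i,\ell'),\,\alpha_{\ell'}(p)}-r'_{v(i,\ell')^p,\,\alpha_{\ell'}(p)}}{|I_{v(i,\ell')}|}.$$
By (a), $|a^2|\le4\sqrt{|V|/k}\le C$. So $|a_{i,\alpha}|\le1$ for a suitable absolute constant $C_3$.

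For a probability vector $\theta$, define
$$\mu_i=k\sum_\alpha\theta_{i,\alpha},\qquad P_{i\ell p}(u)=k\!\!\sum_{\alpha:\,\alpha_\ell(p)=u}\!\!\theta_{i,\alpha},\qquad\bar P_{v,p}=\operatorname{avg}_{i\in I_v}P_{i\ell p},$$
where, in the last formula, $\ell$ is the first coordinate of $v$. Collecting the coefficient of each sign gives
$$\|B\theta\|^2=\operatorname{avg}_{i,\ell,p}|P_{i\ell p}|^2,\qquad Q:=C_3^2\|A\theta\|^2=Q_0+Q_1+Q_2,$$
with
$$Q_0=\operatorname{avg}_i(\mu_i-1)^2,\quad Q_1=\operatorname{avg}_{i,\ell,p}|P_{i\ell p}-\bar P_{v(i,\ell),p}|^2,\quad Q_2=\operatorname{avg}_{v,p}|\bar P_{v,p}-\bar P_{v^p,p}|^2.$$
For $w\in\mathcal W$, these three terms vanish and $\|Bw\|=1$. Moreover, $\langle Bw,Bw'\rangle$ is the fraction of triples $(i,\ell,p)$ at which the two words agree. By (a), it is at most $1-3/128$. So we have a system with $N=|\mathcal T|$. It remains to prove that it is rigid.

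**Rigidity when the blocks have equal mass.** For a probability vector $P$, let $\iota(P)=1-|P|^2$. This is the probability that two independent draws from $P$ differ, and $|\iota(P)-\iota(P')|\le2|P-P'|$. Call a block *pure* if it has exactly one non-zero entry.

Suppose that all $\mu_i$ equal $1$ and that at least $d/2$ blocks are pure. We show that
$$\operatorname{avg}_{i,\ell,p}\,\iota(P_{i\ell p})^2\le C\,\frac kd\,(Q_1+Q_2).\tag{14}$$

For a vertex $v$ with first coordinate $\ell$, draw $i$ uniformly from $I_v$, and then draw $\alpha$ from $k\theta_{i,\cdot}$. Let $\Pi_v$ be the law of $\alpha_\ell$, and put $g_v=\iota(\Pi_v)$. The marginals of $\Pi_v$ are the $\bar P_{v,p}$. By the distance of $\mathcal L$,
$$\max_p\iota(\bar P_{v,p})\le g_v\le4\operatorname{avg}_p\iota(\bar P_{v,p}).\tag{15}$$
It follows that
$$g_v/4\le\operatorname{avg}_pg_{v^p}+2\operatorname{avg}_p|\bar P_{v,p}-\bar P_{v^p,p}|.$$
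Multiply by $g_v$ and average over $v$. Using (13) and $\bar g\le|g|_V$, we obtain
$$\tfrac3{16}|g|_V\le\bar g+2\sqrt{Q_2}.$$

If $v=v(i,\ell)$ for a pure block $i$, then $\iota(P_{i\ell p})=0$ for all $p$. So (15) gives $g_v\le8\operatorname{avg}_p|P_{i\ell p}-\bar P_{v,p}|$. The sum of $g_v^2$ over these vertices is therefore at most $64k\Delta Q_1$. By (b), the other vertices form a fraction at most $1/64$ of $V$. The Cauchy–Schwarz inequality gives
$$\bar g\le8\sqrt{kQ_1/J}+|g|_V/8.$$
The last two displays imply $|g|_V^2\le C(k/d)(Q_1+Q_2)$. Finally,
$$\iota(P_{i\ell p})\le g_{v(i,\ell)}+2|P_{i\ell p}-\bar P_{v(i,\ell),p}|,$$
and (14) follows by (a).

**Rigidity in general.** Let $\theta$ have at most $s$ non-zero entries. Let $k_0$ be the number of empty blocks, and $k_2$ the number of blocks with at least two non-zero entries. Counting entries gives
$$k_2\le s/2=k-d/2,\qquad k_2\le m+k_0\le m+kQ_0.$$

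Define $\theta'$ by rescaling each non-empty block to mass $1/k$, and by placing mass $1/k$ on one index of each empty block. Then $\theta'$ has $k-k_2\ge d/2$ pure blocks. Its marginals $P'$ satisfy $P_{i\ell p}=\mu_iP'_{i\ell p}$, so $\operatorname{avg}|P_{i\ell p}-P'_{i\ell p}|^2\le Q_0$.

By (a), $\sqrt{Q_1}$ and $\sqrt{Q_2}$ are seminorms of the array $P$ that are bounded by $C(\operatorname{avg}|P_{i\ell p}|^2)^{1/2}$. Hence $Q_1(\theta')+Q_2(\theta')\le CQ$. Applied to $\theta'$, inequality (14) gives
$$\operatorname{avg}\,\iota(P'_{i\ell p})^2\le CkQ/d.$$

Since $\mu^2\ge2\mu-1$ and $\operatorname{avg}_i\mu_i=1$,
$$t=1-\operatorname{avg}\,\mu_i^2\big(1-\iota(P'_{i\ell p})\big)\le\operatorname{avg}\,(2\mu_i-1)\,\iota(P'_{i\ell p}).$$
Each term is at most $\iota(P'_{i\ell p})+2|\mu_i-1|$, and the terms vanish outside $k_2$ blocks. By the Cauchy–Schwarz inequality, $t\le C\sqrt{k_2Q/d}$.

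If $m\ge k/2$, then $k_2/d\le2/\omega$. Otherwise $d>k/2$, and $k_2/d\le1/\omega+2Q$. In both cases $t\le C(Q+\sqrt{Q/\omega})$. This proves Lemma 2. ∎

## References

Alon, N., Bruck, J., Naor, J., Naor, M. and Roth, R. (1992). Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Trans. Inform. Theory* 38.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NIPS* 20.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85.

Gaïffas, S. and Lecué, G. (2009). Hyper-sparse optimal aggregation. arXiv:0912.1618; *J. Mach. Learn. Res.* 12 (2011).

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36.

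Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

Lecué, G. and Mendelson, S. (2009). Aggregation via empirical risk minimization. *Probab. Theory Related Fields* 145.

Lecué, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. *Ann. Statist.* 42.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lounici, K. (2007). Generalized mirror averaging and $D$-convex aggregation. *Math. Methods Statist.* 16.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *FOCS*; arXiv:1505.08010.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

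Mendelson, S. (2017). On aggregation for heavy-tailed classes. *Probab. Theory Related Fields* 168.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Trans. Inform. Theory* 42.

Tanner, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
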